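# On the Cost of Faulty Nodes in Decision Trees for $k$-DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Boolean decision trees in which each answer is faulty with a fixed probability. Kenyon and King showed that a $k$-DNF on $n$ bits can be computed with error probability $q$ using $O(n\log(k/q))$ queries. We show that if $n$ is replaced by the noiseless decision tree depth $d$, then $k$ must be replaced by $\min\{2^k,d\}$. For all $k\ge1$, $d\ge2$ and $q\le 1/3$, the worst-case cost over $k$-DNFs of noiseless depth at most $d$ is $\Theta(d\log(\min\{2^k,d\}/q))$.

## 1 Introduction

In this paper, we determine how much faulty answers can slow down the computation of a Boolean function which has a DNF with short terms.

A Boolean decision tree computes a function by querying input bits one at a time, and its cost is its depth. In a *noisy* tree, each answer is correct with probability $p$, independently of the others, where $1/2<p<1$ is fixed. The tree has *tolerance* $q$ if it errs with probability at most $q$ on every input. Noisy trees may toss coins. Noiseless trees are deterministic unless we say otherwise. All functions are total, and implied constants depend only on $p$.

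A noiseless tree of depth $d$ becomes a noisy tree of depth $O(d\log(d/q))$ when each query is replaced by a majority vote. For constant $q$, the blowup caused by noise is thus $O(\log d)$.

In 1990, Feige, Peleg, Raghavan and Upfal [4] showed that deciding whether at least $k$ of $n$ bits are 1 costs $\Theta(n\log(k/q))$ noisy queries, for $k\le n/2$. Kenyon and King [12] extended the upper bound to every $k$-DNF on $n$ bits. Hence a $k$-DNF with $d=\Theta(n)$ suffers a blowup which is only logarithmic in $k$. They also observed that their bound is not tight for all functions.

Their bound charges for all $n$ bits, even when a noiseless tree reads few of them. It is natural to hope for $O(d\log(k/q))$, which would improve both on their theorem and on majority voting. We show that this is false, and that the blowup can be linear in $k$.

**Theorem 1** *For all integers $k\ge1$ and $d\ge2$ there is a Boolean function $f$ on at most $d\min\{k,\log d\}$ bits such that $f$ has a $k$-DNF, $f$ has a noiseless decision tree of depth at most $d$, and every noisy decision tree for $f$ with tolerance $1/3$ has depth $\Omega(d\min\{k,\log d\})$.*

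For example, with $k=\lceil\log d\rceil$ we get a function with terms of logarithmic size for which majority voting is optimal, up to a constant factor. The hoped-for bound would have been $O(d\log\log d)$. Note also that the lower bound is linear in the number of input bits, so Kenyon and King's bound is within a factor $O(\log 2k)$ of optimal for these functions.

The following upper bound shows that Theorem 1 is best possible.

**Theorem 2** *Suppose that $f$ has a $k$-DNF, and a noiseless tree of depth $d$ which may toss coins and err with probability $1/3$. Then for $0<q\le1/3$, $f$ has a noisy tree with tolerance $q$ and depth $O(kd+(k+d)\log(1/q))$. This tree tosses coins only if the noiseless one does.*

**Corollary 1** *Let $k\ge1$, $d\ge2$ and $0<q\le1/3$. Among functions with a $k$-DNF and noiseless depth at most $d$, the largest noisy depth with tolerance $q$ is*
$$\Theta\big(d\log(\min\{2^k,d\}/q)\big).$$

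To our knowledge, the largest blowup previously shown for $k$-DNFs was the factor $\log k$ of [4]. Lower bounds for broad classes of functions were given by Reischuk and Schmeltz [14], by Evans and Pippenger [3], and by Gu, Li and Xu [10]. In 2026, Gu, Li and Xu [11] unified most known lower bounds in one of the form $\Omega(d_2\log(1+d_1))$. Consider the graph which joins two inputs if they differ in one bit and in the value of $f$. Then $d_1$ is the minimum degree of a subgraph, and $d_2$ is at most its maximum degree. For a $k$-DNF of depth $d$ we have $d_1\le k$ and $d_2\le d$, so that bound cannot exceed $O(d\log(1+k))$.

Our construction uses several known devices. Parity constraints on expanders come from Tseitin [15] and Urquhart [16], and assignments which violate just one constraint were used by Göös and Pitassi [8]. Our outer function is a variant of the Tribes-List function of Göös, Jayram, Pitassi and Watson [7], which descends from the pointer function of [9]. We hide its pointers by the polynomial secret sharing of [5]. The parity calculation in Lemma 6 is like those in [1, 3], and Lemma 8 follows the simulation approach to composition theorems, as in [6]. Theorem 2 combines the random walks of [12] with Blum's certificate argument and Nisan's block sensitivity argument (see [13]).

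The new ingredient is a way of encoding a symbol in a block of bits. The symbol is witnessed by $O(1)$ bits, and a noiseless tree finds it by reading a small fraction of the block. A noisy tree needs a number of queries proportional to the whole block.

## 2 Definitions and the Construction

### 2.1 Definitions

Logarithms are to base 2. A function has a $k$-DNF if and only if every input with value 1 has a set of at most $k$ bits whose values force $f=1$.

A graph has *expansion* $\alpha$ if every set $S$ of at most half of its vertices has at least $\alpha|S|$ edges leaving it. We use the following consequence of a theorem of Bollobás [2]: for every sufficiently large $m$, there is an 8-regular graph on $m$ vertices with expansion 1.

The *giant* of a graph is the connected component which contains more than half of the vertices. If there is no such component, the giant is empty. Deleting edges can only shrink the giant.

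### 2.2 Notations

The construction has one integer parameter $r\ge r_0$, where $r_0$ is a sufficiently large absolute constant. Let $\ell$ be the least prime greater than $3r$, so that $\ell\le6r$, and put
$$B=\ell+1,\qquad b=4^r,\qquad m=rBb,\qquad N=Bm .$$
Thus $N=2^{O(r)}$.

The graph $\Gamma$ consists of $B$ disjoint *cells*, indexed by $\mathbb Z_B$. Each cell is an 8-regular graph on $m$ vertices with expansion 1. Every two cells are joined by $b$ *crossing edges*, chosen so that no two crossing edges of $\Gamma$ share an endpoint. This is possible since $m\ge(B-1)b$.

The graph $\Gamma$ is connected, has $N$ vertices, and has degree at most 9. It has at most $B^2b/2=N/(2r)$ crossing edges and at most $5N$ edges in all.

An *assignment* $z$ gives a bit to each edge of $\Gamma$. Fix a vertex $v_0$. A vertex $v\ne v_0$ is *violated* if the bits on its edges have odd sum, and $v_0$ is violated if the bits on its edges have even sum. Since each edge has two endpoints, the number of violated vertices is always odd.

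Let $Z_v$ be the set of assignments in which only $v$ is violated. The zero assignment lies in $Z_{v_0}$, and flipping the bits along a path from $u$ to $v$ is a bijection from $Z_u$ to $Z_v$. Hence the sets $Z_v$ are nonempty and of equal size.

### 2.3 Construction

A *symbol* is an element of $\mathbb F_\ell\cup\{*\}$. We identify the symbols with the elements of $\mathbb Z_B$ by an arbitrary fixed bijection.

A *block* is a pair $(z,z')$ of assignments, so it has at most $10N$ bits. A symbol $s$ is *present* in the block if some vertex violated by $z$ and some vertex violated by $z'$ lie in cells whose indices sum to $s$ in $\mathbb Z_B$. A block may have several symbols present.

The input is a matrix of blocks with $r$ rows and $2r$ columns. We regard $1,\dots,3r$ as distinct elements of $\mathbb F_\ell$. A *pattern* is given by a row $i$ and a polynomial $g$ over $\mathbb F_\ell$ of degree less than $2r$, such that $g(2r+i')\in\{1,\dots,2r\}$ for every row $i'\neq i$. It prescribes $3r-1$ symbols:

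- the symbol $g(j)$ at position $(i,j)$, for $j=1,\dots,2r$;
- the symbol $*$ at position $(i',g(2r+i'))$, for each $i'\ne i$.

Thus a pattern fills one row with field elements, and these point to a star in every other row.

We can now define the function $F_r$.

*$F_r=0$ if there is a pattern such that, at each of its positions, the prescribed symbol is the only symbol present. Otherwise $F_r=1$.*

Put $d_r=32rN$. The function $F_r$ has at most $20r^2N\le rd_r$ input bits.

## 3 Correctness of the Construction

In this section we show that $F_r$ has a shallow noiseless tree and short terms. We need two lemmas.

**Lemma 1** *If a symbol is present in a block, then some 18 bits of the block force it to be present. Moreover, after reading at most $N/r$ bits of any block, one can name a symbol which is present.*

**Proof:** The edges at two violated vertices witness the presence of a symbol. For the second statement, read the crossing edges of $z$ and $z'$. These determine the parity of the number of violated vertices in each cell, because an edge inside the cell is counted twice. In each assignment some cell has odd parity, and so contains a violated vertex. Name the sum of the indices of two such cells, one for $z$ and one for $z'$. •

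**Lemma 2** *Any two distinct patterns prescribe different symbols at some position. If a matrix $X$ of symbols agrees with no pattern, then there are at most $2r+1$ positions such that every pattern disagrees with $X$ at one of them.*

**Proof:** Two patterns with the same row have distinct polynomials, which differ at one of the points $1,\dots,2r$. If their rows are different, the first pattern puts a star in the row which the second fills with field elements.

Now let $X$ agree with no pattern. If every row of $X$ has a star, take one star from each row. Otherwise take all $2r$ positions of a row $i$ without a star. These exclude all patterns of other rows, and all but at most one pattern of row $i$. One more position excludes that one. •

**Lemma 3** *$F_r$ has a noiseless decision tree of depth at most $d_r$.*

**Proof:** Use Lemma 1 to name a present symbol in every block. This takes at most $2rN$ queries and gives a matrix $X$. A pattern which makes $F_r=0$ must agree with $X$. If no pattern agrees with $X$, output 1. Otherwise exactly one does, by Lemma 2. Reading its blocks in full takes at most $30rN$ queries and determines $F_r$. •

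**Lemma 4** *$F_r$ has a $54r$-DNF.*

**Proof:** Take an input with $F_r=1$, and let $X$ be a matrix of present symbols. A pattern is ruled out by any present symbol which differs from the one prescribed at its position. By Lemma 1, it suffices to find at most $3r$ present symbols which rule out all patterns.

If $X$ agrees with no pattern, Lemma 2 provides them. Suppose that $X$ agrees with a pattern $\pi$. The $3r-1$ symbols of $\pi$ are present, and they rule out every other pattern. Since $F_r=1$, a second symbol is present at some position of $\pi$. This symbol rules out $\pi$. •

## 4 The Lower Bound on the Number of Queries

For a symbol $s$, let $\nu_s$ be the following distribution on blocks. Choose $(v,v')$ uniformly among the pairs of vertices whose cell indices sum to $s$. Then choose $z\in Z_v$ and $z'\in Z_{v'}$ uniformly and independently. The only symbol present is $s$. Each of $v$ and $v'$, taken alone, is uniform on the vertices of $\Gamma$.

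We show that $T$ noisy queries to such blocks can be simulated by looking up only $O(T/N)$ of their symbols, on average. We then show that $\Omega(r^2)$ symbols must be looked up. Throughout, let
$$\lambda=\frac p{1-p},\qquad \gamma=10+8\log\lambda,\qquad L=\frac N{\gamma+1}.$$

### 4.1 Behaviour of one assignment

**Lemma 5** *If at most $t$ edges are deleted from a graph with expansion $\alpha$, then at most $2t/\alpha$ vertices lie outside the giant.*

**Proof:** Every component $S$ other than the giant had at least $\alpha|S|$ edges leaving it, all of them deleted. Each deleted edge is counted at most twice. •

A *record* $\tau$ is a sequence of queries to edges of $\Gamma$, together with their answers. Let $W_\tau(z)>0$ be the probability that these queries receive these answers on the assignment $z$. Let $P_v(\tau)$ be the average of $W_\tau(z)$ over $z\in Z_v$.

The next lemma says that a short record hardly distinguishes among most locations of the violated vertex.

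**Lemma 6** *To each record $\tau$ one can associate a set $U(\tau)$ of vertices with the following properties.*

1. *$U(\tau)$ depends only on the queries in $\tau$, not on the answers, and can only shrink when $\tau$ is extended.*
2. *If $\tau$ has $t$ queries, then at most $\gamma t$ vertices lie outside $U(\tau)$.*
3. *For all $u,v\in U(\tau)$, we have $P_v(\tau)\ge(1-\frac1{2N})P_u(\tau)$.*

**Proof:** For a cell $c$, let $K_c$ be the giant of that cell after its queried edges are deleted. Call a path in $\Gamma$ *light* if its edges have received at most $r/\log\lambda$ queries in total. Call two distinct cells $c,c'$ *linked* if there are $b/2$ edge-disjoint light paths from $K_c$ to $K_{c'}$. The links form a graph on the $B$ cells. Let $U(\tau)$ be the union of the sets $K_c$ over the cells $c$ in the giant of this graph.

As queries are added, the sets $K_c$ shrink and fewer paths are light. So links can only disappear, and property 1 follows.

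*Claim: At most $2(1+\log\lambda)\,t/(rb)$ pairs of cells are unlinked.*

*Proof:* By Lemma 5, applied in each cell, at most $2t$ vertices lie outside $\bigcup_cK_c$. Hence at most $2t/m$ cells have $K_c=\emptyset$. These cells belong to at most $2tB/m=2t/(rb)$ pairs.

Now consider a cell with $K_c\neq\emptyset$, with all its edges restored, and let $A$ be the set of its vertices outside $K_c$. Join a source to each vertex of $A$, merge $K_c$ into a sink, and give every edge capacity 1. Since $|A|<m/2$, a cut with $S\subseteq A$ on the source side has capacity at least $(|A|-|S|)+|S|=|A|$. By the max-flow min-cut theorem, all vertices of $A$ can be joined to $K_c$ by edge-disjoint paths inside the cell.

Crossing edges have distinct endpoints. Therefore each crossing edge between cells with nonempty giants extends to a path from one giant to the other, and all these paths are edge-disjoint. If two such cells are unlinked, more than $b/2$ of their $b$ paths are not light. These paths have received more than $rb/(2\log\lambda)$ queries. So there are at most $2t\log\lambda/(rb)$ such pairs. •

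The complete graph on the cells has expansion $B/2$. By Lemma 5 and the claim, at most $8(1+\log\lambda)t/m$ cells lie outside the giant of the link graph. Each has $m$ vertices. Adding the $2t$ vertices outside $\bigcup_c K_c$ gives property 2.

*Claim: Let $\eta=\exp(-2^{r-1})$. If $c,c'$ are linked, $u\in K_c$ and $v\in K_{c'}$, then $P_v(\tau)\ge(1-2\eta)P_u(\tau)$.*

*Proof:* Extend each of the $b/2$ light paths to a walk from $u$ to $v$, using unqueried edges in $K_c$ and $K_{c'}$. Let $\chi_i$ be the indicator vector, modulo 2, of the edges of the $i$th walk. For $S\subseteq\{1,\dots,b/2\}$, let $\chi_S=\sum_{i\in S}\chi_i$. Adding $\chi_S$ modulo 2 permutes $Z_u$ if $|S|$ is even, and maps $Z_u$ bijectively onto $Z_v$ if $|S|$ is odd.

Fix $z\in Z_u$ and put $\rho_i=W_\tau(z+\chi_i)/W_\tau(z)$. Flipping an edge changes the probability of each answer on it by a factor $\lambda^{\pm1}$. Since the paths are light, $2^{-r}\le\rho_i\le2^r$. No queried edge lies on two of the walks, so
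$$W_\tau(z+\chi_S)=W_\tau(z)\prod_{i\in S}\rho_i .$$
The sums of this quantity over even $S$ and over odd $S$ are, respectively,
$$\frac{W_\tau(z)}2\Big(\prod_i(1+\rho_i)\pm\prod_i(1-\rho_i)\Big).$$
Moreover,
$$\prod_i\frac{|1-\rho_i|}{1+\rho_i}\le(1-2^{-r})^{b/2}\le\eta .$$
So the odd sum is at least $(1-\eta)/(1+\eta)\ge1-2\eta$ times the even sum. Averaged over $z\in Z_u$, the even sum is $2^{b/2-1}P_u(\tau)$ and the odd sum is $2^{b/2-1}P_v(\tau)$. •

The cells of any two vertices of $U(\tau)$ are joined by a walk of at least one and at most $B$ links. Hence $P_v(\tau)\ge(1-2B\eta)P_u(\tau)$ for $u,v\in U(\tau)$. Since $BN=2^{O(r)}$, we have $2B\eta\le1/(2N)$ for $r\ge r_0$. This is property 3. •

### 4.2 Simulating the blocks

A record $\sigma$ for a block is an interleaving of a record $\tau$ for $z$ and a record $\tau'$ for $z'$. Under $\nu_s$, the probability of its answers is
$$P^s(\sigma)=E\,[P_v(\tau)P_{v'}(\tau')],$$
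where $(v,v')$ is drawn as in the definition of $\nu_s$.

We define a *blind rule* which answers queries without knowing $s$. Suppose that an edge $e$ of $z$ is queried, and that the record for $z$ so far is $\tau$. Write $\tau a$ for $\tau$ extended by this query with answer $a$. The set $U(\tau a)$ does not depend on $a$. Let $u$ be its first vertex in some fixed order, and answer $a$ with probability $P_u(\tau a)/P_u(\tau)$. If the set is empty, toss a fair coin. Queries to $z'$ are treated in the same way.

Let $R(\sigma)$ be the probability that the blind rule gives the answers in $\sigma$.

**Lemma 7** *For every symbol $s$ and every record $\sigma$ with $t$ queries, $P^s(\sigma)\ge(1-t/L)R(\sigma)$.*

**Proof:** We may assume $t<L$. Let $v\in U(\tau)$. Let $\tau_i$ consist of the first $i$ queries and answers of $\tau$, and let $u$ be the vertex used by the blind rule for the $i$th of them. Both $u$ and $v$ lie in $U(\tau_i)\subseteq U(\tau_{i-1})$. Applying property 3 twice,
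$$\frac{P_v(\tau_i)}{P_v(\tau_{i-1})}\ge\Big(1-\frac1N\Big)\frac{P_u(\tau_i)}{P_u(\tau_{i-1})}.$$
The same holds for $\tau'$. Multiplying these inequalities gives
$$P_v(\tau)P_{v'}(\tau')\ge(1-t/N)R(\sigma)$$
whenever $v\in U(\tau)$ and $v'\in U(\tau')$. Each of $v,v'$ is uniform, so by property 2 this event has probability at least $1-\gamma t/N$. Finally, $(1-\gamma t/N)(1-t/N)\ge1-t/L$. •

For a matrix $X$ of symbols, let $\nu_X$ be the distribution on inputs in which the blocks are independent and block $(i,j)$ is drawn from $\nu_{X_{ij}}$.

**Lemma 8** *For every noisy tree of depth at most $T$, there is a randomized procedure which looks up entries of $X$ without noise and has the following property. For every $X$, its output is distributed as that of the tree on $\nu_X$, and it looks up at most $4T/L$ entries in expectation.*

**Proof:** The procedure runs the tree and supplies the answers, using independent coins for each block. A block is *closed* until its symbol is looked up, and *open* afterwards. For a record $\sigma$ with $t$ queries, put
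$$Q(\sigma)=\max\{0,1-t/L\}\,R(\sigma).$$
Consider the $t$th query to a block, and let $\sigma$ be the block's record so far.

- If the block is closed, open it with probability $\min\{1,1/(L-t+1)\}$.
- If it is still closed, answer by the blind rule.
- If it is open, with symbol $s$, answer $a$ with probability proportional to $P^s(\sigma a)-Q(\sigma a)$. These weights are nonnegative by Lemma 7.

Fix the sequence of queries to the block. We show by induction that the answers $\sigma$ are produced with the block closed with probability $Q(\sigma)$, and with the block open with probability $P^s(\sigma)-Q(\sigma)$.

The first statement holds because the probabilities of staying closed multiply to $\max\{0,1-t/L\}$. For the second, the probability of producing $\sigma$ and being open when the next answer is due is
$$P^s(\sigma)-\sum_aQ(\sigma a)=\sum_a\big(P^s(\sigma a)-Q(\sigma a)\big).$$
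The third rule divides this probability between the two answers as required.

So each block produces $\sigma$ with probability exactly $P^s(\sigma)$. Once the coins of the tree are fixed, the probability of a computation path is the product of these probabilities over the blocks, just as under $\nu_X$.

Each of the first $\lfloor L/2\rfloor$ queries to a block opens it with probability at most $2/L$. Such queries open at most $2T/L$ blocks in expectation. At most $2T/L$ blocks receive any further query. •

### 4.3 Looking up symbols

We define two distributions on matrices of symbols.

Under $\mu_1$, the rows are independent. Row $i$ has one star, in a uniformly random column $a_i$, and its other entries are independent and uniform in $\mathbb F_\ell$. Such a matrix agrees with no pattern.

Under $\mu_0$, a row $J$ is chosen uniformly, and the other rows are drawn as under $\mu_1$. Row $J$ is $(g(1),\dots,g(2r))$, where $g$ is uniform among the polynomials of degree less than $2r$ with $g(2r+i)=a_i$ for all $i\ne J$. Such a matrix agrees with a pattern.

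**Lemma 9** *If a randomized procedure looks up $Y$ entries of the matrix, then*
$$\Pr_{\mu_1}\{\text{output }1\}-\Pr_{\mu_0}\{\text{output }1\}\le 2E_{\mu_1}[Y]/r^2 .$$

**Proof:** By linearity we may fix the coins. We may also assume that no entry is looked up twice. At a leaf of the resulting tree, call a row *quiet* if at most $r$ of its entries were looked up and none was a star.

The values of a uniform polynomial of degree less than $2r$ at any $2r$ distinct points are independent and uniform. So under $\mu_0$, given $J$ and the other rows, any $r$ entries of row $J$ are independent and uniform. It follows that if row $i$ is quiet at a leaf, then
$$\Pr_{\mu_0}\{\text{leaf}\mid J=i\}\ge\Pr_{\mu_1}\{\text{leaf}\}.$$
Average over $i$ and sum over the leaves with output 1. This bounds the difference in the lemma by $1/r$ times the expected number, under $\mu_1$, of rows which are not quiet.

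At most $Y/r$ rows have more than $r$ entries looked up. Under $\mu_1$, each of the first $r$ lookups in a row finds a star with conditional probability at most $1/r$. Hence the expected number of rows which are not quiet is at most $2E_{\mu_1}[Y]/r$. •

For $a\in\{0,1\}$, let $\mathcal D_a$ be the distribution obtained by drawing $X$ from $\mu_a$ and then an input from $\nu_X$. Every input drawn from $\mathcal D_a$ has $F_r=a$. By Lemmas 8 and 9, every noisy tree of depth at most $T$ satisfies
$$\Pr_{\mathcal D_1}\{\text{output }1\}-\Pr_{\mathcal D_0}\{\text{output }1\}\le\frac{8T}{Lr^2}.\tag{1}$$

### 4.4 Proof of Theorem 1

We first recall from [4] that the OR of $d$ bits requires depth $D=\Omega(d\log(1/q))$, for $q\le1/3$. Indeed, on the zero input some bit is queried at most $D/d$ times in expectation. The relative entropy between the computation on that input and the computation with this bit flipped is at most $(D/d)(2p-1)\log\lambda$. Tolerance $q$ requires it to be at least $(1-2q)\log((1-q)/q)$.

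Let $r$ be the largest integer with $r\ge r_0$, $54r\le k$ and $d_r\le d$. If there is none, then $\min\{k,\log d\}=O(1)$, and the OR of $d$ bits proves the theorem. Otherwise $r+1$ fails one of the conditions. Since $\log d_{r+1}=O(r)$ and $d_r\ge4^r$, we have
$$r\le\min\{k,\log d\}=O(r).$$

Let $f$ be the OR of $\kappa=\lfloor d/d_r\rfloor$ copies of $F_r$ on disjoint sets of bits. By Lemmas 3 and 4, $f$ has noiseless depth at most $d$ and a $k$-DNF. It has at most $rd$ input bits.

Take a noisy tree for $f$ with tolerance $1/3$ and depth $D$. When all copies are drawn independently from $\mathcal D_0$, some copy receives at most $D/\kappa$ queries in expectation. Put $T=Lr^2/48$, and form a noisy tree for that copy as follows. Draw the other copies from $\mathcal D_0$ and simulate their answers. Run the given tree, but stop and output 1 if it would make more than $T$ queries to the chosen copy.

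On $\mathcal D_1$ this tree outputs 1 with probability at least $2/3$. On $\mathcal D_0$, by Markov's inequality, it outputs 1 with probability at most $1/3+D/(\kappa T)$. By (1), the difference is at most $1/6$. Therefore
$$D\ge\kappa T/6=\Omega(\kappa r^2N)=\Omega(r\kappa d_r)=\Omega(d\min\{k,\log d\}).\ \bullet$$

## 5 A Matching Algorithm

We now prove Theorem 2. Let $x$ be the input. The algorithm keeps a *guess* $y$, where $y_j=1$ if and only if more than half of the answers so far on $x_j$ were 1.

As in [12], let $h_j(t)$ be the number of correct answers minus the number of wrong ones among the first $t$ answers on $x_j$. We think of all answers as drawn in advance. Let $H_j$ be the number of times $t\ge0$ with $h_j(t)\le0$. Call a query to $x_j$ *corrective* if it is made while $y_j\ne x_j$. There are at most $H_j$ such queries.

The $H_j$ are independent. By Hoeffding's inequality, $\Pr\{h_j(t)\le0\}\le e^{-t(2p-1)^2/2}$, so $H_j$ has an exponential tail. Fix a constant $0<\theta\le1$ with $E[e^{\theta H_j}]\le2$. For $0\le w_j\le1$, Jensen's inequality gives $E[e^{\theta w_jH_j}]\le2^{w_j}$. By Markov's inequality, whenever $\sum_jw_j\le a$,
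$$\Pr\Big\{\sum_jw_jH_j>\beta(a)\Big\}\le\frac q2,\qquad\text{where }\ \beta(a)=\frac{a+\ln(2/q)}\theta.\tag{2}$$

The algorithm proceeds in rounds.

Repeat:
- *If $f(y)=1$, choose a term of the DNF satisfied by $y$, and query each of its variables once. This is a 1-round.*
- *Otherwise, run the noiseless tree on $y$ with fresh coins, and then query once each variable that it read. This is a 0-round.*

Until:

(a) *the number of 1-rounds exceeds $3\beta(d)$*, or

(b) *the number of 0-rounds reaches $\lceil12\beta(k)\rceil$.*

Output 1 in case (a), and 0 in case (b).

The depth is $O(k\beta(d)+d\beta(k))=O(kd+(k+d)\log(1/q))$. To bound the error we use an observation from [13]. If flipping a set of bits changes the value of $f$, then the noiseless tree reads one of these bits with probability at least $1/3$.

**Case 1: $f(x)=0$.** Let $w_j$ be the probability that the noiseless tree reads bit $j$ on $x$. Then $\sum_jw_j\le d$. In a 1-round, let $S$ be the set of variables of the chosen term on which $x$ and $y$ differ. Flipping $S$ in $x$ satisfies the term, so $\sum_{j\in S}w_j\ge1/3$. Every variable in $S$ receives a corrective query. Hence there are at most $3\sum_jw_jH_j$ 1-rounds, and by (2) the error probability is at most $q/2$.

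**Case 2: $f(x)=1$.** Fix a term $M$ satisfied by $x$. By (2), except with probability $q/2$, at most $\beta(k)$ corrective queries are made on variables of $M$.

In a 0-round, flipping the variables of $M$ on which $y$ differs from $x$ changes $f(y)$. So, given the past, the round makes a corrective query on $M$ with probability at least $1/3$. By Hoeffding's inequality, the probability that $\lceil12\beta(k)\rceil$ 0-rounds occur and at most $\beta(k)$ of them make such a query is at most $e^{-\beta(k)}\le q/2$. The error probability is thus at most $q$. •

**Proof of Corollary 1:** The stated quantity is $d\min\{k,\log d\}+d\log(1/q)$. For the upper bound, use Theorem 2 if $k\le\log d$, and majority voting otherwise. For the lower bound, Theorem 1 gives the first term, and the OR of $d$ bits gives the second. •

## 6 Further Directions

Corollary 1 settles the worst case over all $k$-DNFs. Our construction depends on parity constraints, however, and gives no monotone example. We do not know whether every monotone $k$-DNF of noiseless depth $d$ can be computed with $O(d\log(k/q))$ noisy queries.

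The example also bears on the problem, raised in [4], of characterizing noisy depth. For $F_r$, both the noiseless depth and the bound of [11] fall short of the noisy depth by a factor $\Omega(r/\log r)$. The long parities that noise destroys serve only to tell the noiseless tree where to look, and none of them is needed to certify that $F_r=1$. A characterization will have to account for the cost of locating a certificate under noise, as well as the cost of checking it.
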